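\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\uv}{u_{\mathtt V}}
\newcommand{\up}{u_{\mathtt P}}
\newcommand{\xs}{x_{\mathtt S}}
\newcommand{\xI}{x_{\mathtt I}}
\newcommand{\xr}{x_{\mathtt R}}
\newcommand{\cP}{c_{\mathtt P}}
\newcommand{\cV}{c_{\mathtt V}}
\newcommand{\cI}{c_{\mathtt I}}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal vaccination against SIRI epidemics with linear costs\\ is bang-bang at every reinfection rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon optimal control of the Susceptible-Infected-Recovered-Infected (SIRI) model by protection and vaccination, with a running cost that is linear in both inputs. Maitra, Hota, Gupta and Hero excluded singular vaccination arcs when reinfection is faster than first infection and the parameters obey three further conditions. We remove all four conditions. For arbitrary positive rates and cost weights, and positive initial susceptible and infected fractions, every optimal vaccination input is bang-bang. Its number of switches is bounded explicitly in terms of the infection, reinfection and recovery rates alone. If the reinfection rate is at least the first-infection rate, nobody is vaccinated. If it is smaller and the protection weight is at least an explicit threshold, vaccination switches at most three times, and an example shows that three switches can be necessary. Below the threshold our bound is larger, and we do not claim that it is sharp.
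\end{abstract}

\section{Introduction}\label{sec:intro}

For many infectious diseases, neither recovery nor vaccination prevents a later infection \cite{Gomes}. The benefit of a dose then depends on how much it changes the susceptibility of the recipient, and on the protective measures that are in force at the same time. A planner would like to know whether it can pay to vaccinate below capacity, and how often a campaign should be stopped and restarted. For costs that are linear in the inputs, these are questions about singular arcs and about the number of switches of an optimal control.

Without reinfection the answers are classical. In the Susceptible-Infected-Recovered (SIR) problems of \cite{Morton,Behncke}, one vaccinates at the maximal rate up to some time and then stops. This structure survives a constraint on intensive care capacity \cite{DFG}, and it has a week-by-week analogue in metapopulations \cite{Moschen}. When the objective is the eradication time there is again at most one switch, but vaccination may start late \cite{Bolzoni}. Park, Jang and Kim \cite{Park} extend the latter result to state-dependent rates under two sign conditions, and they give numerical examples in which an interruption helps when one condition fails. In other models, optimal vaccination has been shown to have finitely many switches \cite{HuZou} or to admit singular arcs \cite{LS}.

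The closest work is that of Maitra, Hota, Gupta and Hero \cite{MHGH}, who formulated the problem studied here. Let $\beta$, $\hb$ and $\gamma$ be the rates of first infection, reinfection and recovery. Let $\cP$, $\cV$ and $\cI$ be the cost weights of protection, vaccination and infection. Their main result \cite[Theorem 4.3]{MHGH} states that the vaccination input is not singular on any open interval, provided that $\hb>\beta$ and that three further conditions on the parameters hold. It gives no bound on the number of switches. They leave the case $\hb<\beta$ of partial immunity open, and report a simulation that suggests singular vaccination there.

The contributions of this paper are the following. They hold for all positive rates and weights, whenever the initial susceptible and infected fractions are positive, and they are collected in Theorem~\ref{thm:main}. First, the vaccination input is never singular, even on a set of positive measure. This settles the question of singular vaccination under partial immunity in the negative. Second, the input vanishes identically when $\hb\ge\beta$. This behavior was observed in two simulations in \cite{MHGH} and explained there informally. Third, when $\hb<\beta$ and
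\begin{equation}\label{eq:threshold}
\cP\ \ge\ \min\Big\{\cI,\ \frac{\hb(\beta-\gamma)}{\beta-\hb}\,\cV\Big\},
\end{equation}
the input switches at most three times, and this number is attained. Fourth, in all remaining cases it switches at most $11+12\Lambda\log(2\Lambda^3)$ times, where $\Lambda=\beta^2/(\hb\gamma)$. We do not know whether three switches suffice in these cases too.

The proofs require no information on the structure of the protection input, which is only assumed measurable. They start from the constancy of the Hamiltonian, a standard tool in the SIR literature (see, e.g., \cite{DFG,Park}). We show that two campaigns starting after the initial time force the infected fraction through a trough and a later peak. We then compare the Hamiltonian at these two instants with its value inside one of the campaigns.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:ocp} states the control problem and its optimality conditions. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} constructs the example with three switches and revisits the simulations of \cite{MHGH}. Section~\ref{sec:conclusion} lists open questions.

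\section{Controlled SIRI epidemiological model}\label{sec:model}

Let $\xs$, $\xI$ and $\xr$ be the susceptible, infected and recovered fractions of the population. The protection input $\up\in[u_{\mathtt{Pmin}},1]$ multiplies both infection rates, so that $\up=1$ means no protection. The vaccination input $\uv\in[0,u_{\mathtt{Vmax}}]$ moves susceptible individuals to the recovered class. The dynamics of \cite{MHGH} are
\begin{equation}\label{eq:siri}
\begin{aligned}
\dot x_{\mathtt S}&=-\beta\xs\xI\up-\xs\uv,\\
\dot x_{\mathtt I}&=\beta\xs\xI\up+\hb\xr\xI\up-\gamma\xI,\\
\dot x_{\mathtt R}&=-\hb\xr\xI\up+\xs\uv+\gamma\xI .
\end{aligned}
\end{equation}
Admissible inputs are measurable functions with values in the stated intervals. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The numbers $\beta,\hb,\gamma,\cP,\cV,\cI,u_{\mathtt{Vmax}}$ and the horizon $T$ are positive, and $0<u_{\mathtt{Pmin}}\le1$. The initial fractions sum to one, with $\xs(0)>0$, $\xI(0)>0$ and $\xr(0)\ge0$.
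\end{assumption}

To shorten the formulas, we write $S=\xs$, $I=\xI$, $u=\up$, $v=\uv$, $m=u_{\mathtt{Pmin}}$ and $M=u_{\mathtt{Vmax}}$. We also put
\[
\delta=\beta-\hb,\qquad Q=\beta\xs+\hb\xr=\delta S+\hb(1-I).
\]
By \cite[Lemma 2.1]{MHGH}, the solution exists globally and the three fractions stay nonnegative. Their sum stays equal to one, so \eqref{eq:siri} reduces to
\begin{equation}\label{eq:state}
\dot S=-(\beta uI+v)S,\qquad \dot I=(uQ-\gamma)I .
\end{equation}
In particular $S>0$ and $0<I<1$ on $[0,T]$, and $S$ is strictly decreasing.

Under partial immunity there is a second monotone quantity. Define
\[
s=\frac{S}{1-I},\qquad \sigma=\frac{Q}{1-I}=\hb+\delta s,\qquad \rho=\frac{\gamma}{\sigma},\qquad z(x)=\frac{x}{1-x}.
\]
Here $\sigma$ is the mean susceptibility of those who are not currently infected.

\begin{lemma}[Decay of the mean susceptibility]\label{lem:sigma}
Let $\delta>0$. For any admissible inputs, $\rho$ is strictly increasing and $\rho\ge\gamma/\beta$. Moreover, almost everywhere,
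\[
-\dot\sigma\ge\gamma\delta s\,z(I),\qquad \frac{d}{dt}z(I)\le\beta z(I).
\]
\end{lemma}

\begin{proof}
Since $0<s\le1$, we have $\sigma\le\beta$. By \eqref{eq:state},
\[
\dot s=-s\big[(\beta-\sigma)uI+v+\gamma z(I)\big],\qquad
\frac{d}{dt}z(I)=z(I)\Big(u\sigma-\frac{\gamma}{1-I}\Big).
\]
All the claims follow from these formulas and $\dot\sigma=\delta\dot s$.
\end{proof}

\section{Optimal control problem}\label{sec:ocp}

For a given initial state, the problem is to minimize
\begin{equation}\label{eq:cost}
\int_0^T\big[\cP(1-u)(1-I)+\cV vS+\cI I\big]\,dt
\end{equation}
over admissible inputs, subject to \eqref{eq:state}. A minimizer exists by \cite[Theorem 3.2]{MHGH}. From now on, $(u,v)$ is any minimizer and $(S,I)$ is its trajectory.

\subsection{Necessary conditions}

The Hamiltonian is
\[
\mathcal H=\cP(1-u)(1-I)+\cV vS+\cI I-p(\beta uI+v)S+q(uQ-\gamma)I .
\]
We use Pontryagin's principle for an autonomous problem with fixed horizon and free terminal state \cite[Theorem 22.2 and Corollary 22.3]{Clarke}. It provides Lipschitz co-states $p,q$ with $p(T)=q(T)=0$ and
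\begin{align}
\dot p&=v(p-\cV)+uI(\beta p-\delta q),\label{eq:p}\\
\dot q&=\cP(1-u)-\cI+\beta upS-q(uQ-\gamma)+\hb uIq .\label{eq:q}
\end{align}
It also states that $(u(t),v(t))$ minimizes $\mathcal H$ over $[m,1]\times[0,M]$ for almost every $t$, and that the minimum equals a constant $H$. The minimum is continuous in $t$, so it equals $H$ for every $t\in[0,T]$. Identities that involve derivatives or inputs are understood almost everywhere.

\subsection{Structure of optimal control inputs}

Introduce the switching functions
\[
\phi=I(qQ-\beta pS)-\cP(1-I),\qquad P=(p-\cV)S .
\]
In the notation of \cite{MHGH}, they are $\phi_{\mathtt P}$ and $-\phi_{\mathtt V}$. Since
\[
\mathcal H=\cP(1-I)+(\cI-\gamma q)I+u\phi-vP,
\]
the minimum condition gives
\begin{equation}\label{eq:rule}
v=M\ \text{ where }P>0,\qquad v=0\ \text{ where }P<0,\qquad
u(t)\in U(t):=\argmin_{\nu\in[m,1]}\nu\phi(t).
\end{equation}
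The set $U(t)$ is $\{m\}$, $\{1\}$ or $[m,1]$. By continuity of $\phi$, for each fixed $t$ the input $u$ takes values in $U(t)$ almost everywhere in a neighborhood of $t$.

Write $y^+=\max\{y,0\}$. The constancy of the Hamiltonian and its value at $T$ give
\begin{equation}\label{eq:H}
\cP(1-I)+(\cI-\gamma q)I+\min_{\nu\in[m,1]}\nu\phi-MP^+=H=\cI I(T)\in(0,\cI).
\end{equation}
Direct computation from \eqref{eq:state}, \eqref{eq:p}, \eqref{eq:q} and $\mathcal H=H$ yields
\begin{align}
\frac{d}{dt}(pS)&=-\cV vS-\delta uISq,\label{eq:pS}\\
\dot P&=uIS(\beta\cV-\delta q),\qquad P(T)=-\cV S(T)<0,\label{eq:P}\\
I\dot q&=\cP(1-u)+\hb uI^2q-H-MP^+ .\label{eq:Iq}
\end{align}

Infected individuals pay no protection cost, so the sign of $q$ is not evident when $\cP$ is large. The next lemma determines it.

\begin{lemma}[Signs of the co-states]\label{lem:signs}
We have $q>0$ on $[0,T)$. If $\delta\ge0$, then $pS$ is nonincreasing and $p\ge0$.
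\end{lemma}

\begin{proof}
Suppose that $q(t_0)=0$ and $q\ge0$ on $[t_0,T]$. We claim that $\dot q<0$ almost everywhere near $t_0$.

If $\phi(t_0)<0$, then $u=1$ near $t_0$, and the claim follows from \eqref{eq:Iq} and $H>0$.

Now let $\phi(t_0)\ge0$. Since $\phi=-\beta pSI-\cP(1-I)$ at $t_0$, we have $p(t_0)<0$. By \eqref{eq:pS} and $p(T)=0$, this forces $\delta<0$. Then \eqref{eq:P} gives $P(t_0)\le P(T)<0$. Evaluating \eqref{eq:H} at $t_0$, we find $\cP(1-I)+\cI I\le H<\cI$, and hence $\cP<\cI$. Near $t_0$, equation \eqref{eq:q} therefore gives $\dot q\le\cP-\cI+o(1)<0$. This proves the claim.

Taking $t_0=T$ shows that $q>0$ just before $T$. If $q$ had a zero in $[0,T)$, the claim applied at the last such zero would make $q$ negative just after it, which is absurd. The second assertion follows from \eqref{eq:pS}.
\end{proof}

\section{Non-existence of singular vaccination and the number of switches}\label{sec:main}

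We say that $v$ is \emph{bang-bang with at most $N$ switches} if it agrees almost everywhere with a piecewise constant function that has values in $\{0,M\}$ and at most $N$ jumps in $(0,T)$.

\subsection{Compromised or unchanged immunity}

\begin{prop}\label{prop:zero}
If $\hb\ge\beta$, then $P<0$ on $[0,T]$, and $v=0$ almost everywhere.
\end{prop}

\begin{proof}
Here $\delta\le0$, and $q\ge0$ by Lemma~\ref{lem:signs}. By \eqref{eq:P}, the function $P$ is increasing and $P(T)<0$. Now apply \eqref{eq:rule}.
\end{proof}

\subsection{Non-singularity under partial immunity}

In this subsection and the next two, $\delta>0$. Put
\[
q_*=\frac{\beta\cV}{\delta},\qquad \eta=q-q_*,\qquad \kappa=\hb q_*,\qquad A=\gamma q_*+\cP-\cI .
\]
For $x\in(0,1)$, $\nu>0$ and $y\in\mathbb R$, define
\begin{equation}\label{eq:Gamma}
\Gamma(x,\nu,y)=\cP-Ax+\nu\big[(1-x)(\kappa x-\cP)-\beta xy\big]-My^+-H .
\end{equation}
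This function is a strictly concave quadratic in $x$, affine in $\nu$, and strictly decreasing in $y$. Its derivative in $x$ is denoted by $\Gamma_x$.

Substitute $pS=P+\cV S$ and $q=q_*+\eta$ in the Hamiltonian, minimize over $v$, and use $\delta q_*=\beta\cV$. For every $t\in[0,T]$ and $\nu\in[m,1]$, we obtain
\begin{equation}\label{eq:key}
\Gamma(I,\nu,P)+\eta I(\nu Q-\gamma)\ge0,\qquad\text{with equality if }\nu\in U(t).
\end{equation}
The same substitution turns \eqref{eq:P} and \eqref{eq:q} into
\begin{equation}\label{eq:Peta}
\dot P=-\delta uIS\,\eta,\qquad
\dot\eta=-\Gamma_x(I,u,P)-\eta\,(uQ-\gamma-\hb uI).
\end{equation}
The second term in \eqref{eq:key} vanishes when $\eta=0$, and also when $\nu Q=\gamma$. We will use the first case at extrema of $P$ and the second at extrema of $I$.

\begin{prop}\label{prop:null}
If $\hb<\beta$, then the set $\{t\in[0,T]:P(t)=0\}$ has measure zero.
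\end{prop}

\begin{proof}
The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Hence, by \eqref{eq:Peta}, $\eta=0$ almost everywhere on $\{P=0\}$. At any time with $P=\eta=0$, relation \eqref{eq:key} shows that $I$ is a root of $\Gamma(\cdot,m,0)$ or of $\Gamma(\cdot,1,0)$. There are at most four such roots. It thus suffices to show that, for each $x\in(0,1)$, the set
\[
Z_x=\{t:P(t)=\eta(t)=0,\ I(t)=x\}
\]
has measure zero.

Almost everywhere on $Z_x$ we have $\dot I=\dot\eta=0$, and therefore
\begin{equation}\label{eq:sing}
uQ=\gamma,\qquad \Gamma(x,u,0)=0,\qquad \Gamma_x(x,u,0)=0 .
\end{equation}
The last two equations are affine in $u$, with slopes $(1-x)(\kappa x-\cP)$ and $\kappa(1-x)-(\kappa x-\cP)$. These slopes cannot both vanish, so $x$ determines $u$. The first equation then determines $Q=\delta S+\hb(1-x)$, and hence $S$. Since $S$ is strictly decreasing, \eqref{eq:sing} holds at no more than one point of $Z_x$.
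\end{proof}

\subsection{Consequences of two delayed campaigns}

A \emph{campaign} is a connected component of $\{t\in[0,T]:P(t)>0\}$. It is \emph{delayed} if it does not contain $0$, and its \emph{height} is the maximum of $P$ on it. Since $P(T)<0$, a delayed campaign is an open interval at whose ends $P$ vanishes. By \eqref{eq:rule} and Proposition~\ref{prop:null}, if there are $n$ delayed campaigns, then $v$ is bang-bang with at most $2n+1$ switches.

We need two lemmas on local extrema, which are not assumed to be strict.

\begin{lemma}[Extrema of $P$]\label{lem:P}
Suppose that $P$ has a local extremum at $t\in(0,T)$. Then $\eta(t)=0$. Let $t'$ be another zero of $\eta$, with $P(t')>P(t)$. Then $I(t)<I(t')$ if $t$ is a local minimum, and $I(t)>I(t')$ if $t$ is a local maximum.
\end{lemma}

\begin{proof}
If $\eta(t)\ne0$, then $P$ is strictly monotone near $t$ by \eqref{eq:Peta}. So $\eta(t)=0$. For each $\nu\in U(t)$, relation \eqref{eq:key} at the times $t$ and $t'$ gives
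\[
\Gamma\big(I(t),\nu,P(t)\big)=0\le\Gamma\big(I(t'),\nu,P(t')\big)<\Gamma\big(I(t'),\nu,P(t)\big).
\]
By concavity in $x$,
\[
\big(I(t')-I(t)\big)\,\Gamma_x\big(I(t),\nu,P(t)\big)>0\qquad\text{for all }\nu\in U(t).
\]
The set $U(t)$ is compact and contains the values of $u$ near $t$. If $I(t')>I(t)$, it follows from \eqref{eq:Peta} that $\eta$ is strictly decreasing near $t$, so that $P$ has a strict local minimum at $t$. Likewise, if $I(t')<I(t)$, then $P$ has a strict local maximum at $t$. This proves both assertions.
\end{proof}

\begin{lemma}[Extrema of $I$]\label{lem:I}
Suppose that $I$ has a local extremum at $t\in(0,T)$, and let $\nu=\gamma/Q(t)=\rho(t)/(1-I(t))$. Then:
\begin{enumerate}[(i)]
\item $\nu\in U(t)$ and $\Gamma(I(t),\nu,P(t))=0$;
\item if $I$ and $P$ both have a local maximum at $t$, then $\Gamma_x(I(t),\nu,P(t))\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $t$ we have
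\begin{equation}\label{eq:local}
\dot I=I(t)Q(t)(u-\nu)+o(1),\qquad u\in U(t).
\end{equation}
If $\nu$ lay outside the compact interval $U(t)$, then $I$ would be strictly monotone near $t$. Hence $\nu\in U(t)$, and \eqref{eq:key} gives (i).

For (ii), put $g=\Gamma_x(I(t),\nu,P(t))$. By Lemma~\ref{lem:P}, $\eta(t)=0$. Since $\Gamma_x$ is affine in its second argument, \eqref{eq:Peta} and \eqref{eq:local} give $\dot\eta=-g-c\dot I+o(1)$ near $t$, for some constant $c$. Thus
\[
\eta(t+h)=-gh+c\,\big(I(t)-I(t+h)\big)+o(|h|),
\]
where $I(t)-I(t+h)\ge0$ for small $|h|$. Suppose that $g>0$. If $c\ge0$, then $\eta>0$ just before $t$, so $P$ is strictly decreasing there. If $c\le0$, then $\eta<0$ just after $t$, so $P$ is strictly increasing there. In either case $P$ has no local maximum at $t$.
\end{proof}

Suppose now that there are at least $n\ge2$ delayed campaigns, possibly infinitely many. Since $P$ is Lipschitz, only finitely many of them have height above any given positive number. We can therefore select $n$ delayed campaigns, each at least as high as every unselected delayed campaign.

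Let $\tau_1<\dots<\tau_n$ be points where $P$ attains its maximum on the selected campaigns, and put $\tau_{n+1}=T$. For $1\le k\le n$, let $\theta_k$ minimize $P$ on $[\tau_k,\tau_{k+1}]$. Then $P(\theta_k)\le0$ and $\tau_k<\theta_k<\tau_{k+1}$. For $k=n$, the last inequality holds because $\eta(T)<0$ makes $P$ strictly increasing near $T$. Lemma~\ref{lem:P} gives
\begin{equation}\label{eq:order}
I(\theta_k)<I(\tau_j)\qquad(1\le j,k\le n).
\end{equation}

For $1\le k\le n-1$, let $a_k$ minimize $I$ on $[\tau_k,\tau_{k+1}]$, and let $b_k$ maximize $I$ on $[a_k,\theta_{k+1}]$. We choose $b_k=\tau_{k+1}$ whenever $\tau_{k+1}$ is a maximizer. By \eqref{eq:order}, both points are interior to their intervals. They are therefore local extrema of $I$, and
\[
\tau_k<a_k<b_k<\theta_{k+1}.
\]

Fix such a $k$. We use the subscripts $a$ and $b$ for values at the trough $a_k$ and at the peak $b_k$. Let $\tau=\tau_k$ if $P(\tau_k)>P(\tau_{k+1})$, and $\tau=\tau_{k+1}$ otherwise. Put
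\[
\bar x=I(\tau),\qquad \bar P=P(\tau)>0,\qquad \alpha(t)=\kappa\rho(t)-A .
\]
By Lemma~\ref{lem:sigma}, $\alpha$ is strictly increasing.

\begin{prop}\label{prop:two}
In this setting,
\begin{equation}\label{eq:slopes}
\alpha_a\ge\frac{\beta\rho_a\bar P}{(1-\bar x)(1-I_a)},\qquad
\alpha_b\le\frac{\beta\rho_bP_b}{(1-\bar x)(1-I_b)} .
\end{equation}
Moreover, condition \eqref{eq:threshold} fails.
\end{prop}

\begin{proof}
\emph{Step 1: comparing the three instants.}
Every campaign that meets $[\tau_k,\theta_{k+1}]$ is delayed, and it either contains $\tau_k$ or $\tau_{k+1}$ or is unselected. Hence
\begin{equation}\label{eq:Pbar}
P_a\le\bar P,\qquad P_b\le\bar P .
\end{equation}
If $\tau=\tau_k$, then $\bar x<I(\tau_{k+1})$ by Lemma~\ref{lem:P}. In both cases,
\begin{equation}\label{eq:between}
I_a<\bar x\le I_b,\qquad\text{and }\bar x=I_b\text{ only if }b_k=\tau .
\end{equation}
By Lemma~\ref{lem:I}(i), the numbers $\nu_a=\rho_a/(1-I_a)$ and $\nu_b=\rho_b/(1-I_b)$ lie in $[m,1]$. Since $\rho_a<\rho_b$,
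\begin{equation}\label{eq:feasible}
m\le\nu_a<\frac{\rho_a}{1-\bar x}<\frac{\rho_b}{1-\bar x}\le\nu_b\le1 .
\end{equation}
For $j\in\{a,b\}$, consider the function
\[
L_j(x)=\Gamma\Big(x,\frac{\rho_j}{1-x},0\Big)=\cP(1-\rho_j)-H+\alpha_jx ,
\]
which is affine with slope $\alpha_j$. Lemma~\ref{lem:I}(i) gives
\begin{equation}\label{eq:E}
L_j(I_j)=MP_j^++\beta\rho_jz(I_j)P_j .
\end{equation}
By \eqref{eq:feasible}, we may apply \eqref{eq:key} at time $\tau$, where $\eta=0$, with $\nu=\rho_j/(1-\bar x)$. This gives
\begin{equation}\label{eq:T}
L_j(\bar x)\ge M\bar P+\beta\rho_jz(\bar x)\bar P .
\end{equation}

\emph{Step 2: proof of \eqref{eq:slopes}.}
From \eqref{eq:Pbar}, \eqref{eq:E} and \eqref{eq:T} we get
\[
\alpha_a(\bar x-I_a)\ge\beta\rho_a\bar P\,\big(z(\bar x)-z(I_a)\big),\qquad
\alpha_b(I_b-\bar x)\le\beta\rho_bP_b\,\big(z(I_b)-z(\bar x)\big).
\]
Since $z(x)-z(x')=(x-x')/((1-x)(1-x'))$, this proves the first inequality in \eqref{eq:slopes}. It also proves the second when $\bar x<I_b$.

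If $\bar x=I_b$, then $b_k=\tau$, and Lemma~\ref{lem:I}(ii) reads
\begin{equation}\label{eq:coincide}
\alpha_b\le\nu_b\big(\kappa\bar x-\cP+\beta\bar P\big).
\end{equation}
Because $\nu_b\in U(\tau)$ and $\nu_b>m$, we have
\[
0\ge\phi(\tau)=(1-\bar x)(\kappa\bar x-\cP)-\beta\bar x\bar P .
\]
So the right side of \eqref{eq:coincide} is at most $\nu_b\beta\bar P/(1-\bar x)$. This is the second inequality in \eqref{eq:slopes}.

\emph{Step 3: $\kappa\bar x>\cP$.}
Suppose that $\kappa\bar x\le\cP$. Then $\Gamma(\bar x,\nu,0)$ is nonincreasing in $\nu$. Applying \eqref{eq:key} at time $\tau$ with $\nu=1$, we can strengthen \eqref{eq:T} to
\[
L_j(\bar x)\ge\Gamma(\bar x,1,0)\ge(M+\beta\bar x)\bar P .
\]
On the other hand, $\rho_jz(I_j)=\nu_jI_j\le I_j$, so \eqref{eq:Pbar} and \eqref{eq:E} give
\[
L_j(I_j)\le(M+\beta I_j)\bar P .
\]
For $j=a$, these two bounds yield $\alpha_a\ge\beta\bar P$. For $j=b$ and $\bar x<I_b$, they yield $\alpha_b\le\beta\bar P$. If $\bar x=I_b$, the latter bound follows from \eqref{eq:coincide}. Thus $\alpha_b\le\alpha_a$, although $\alpha$ is strictly increasing. This is a contradiction.

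\emph{Step 4: failure of \eqref{eq:threshold}.}
By \eqref{eq:feasible} and Lemma~\ref{lem:sigma}, $\bar x\le1-\rho_b\le1-\gamma/\beta$. Step 3 therefore gives
\[
\cP<\kappa\Big(1-\frac\gamma\beta\Big)=\frac{\hb(\beta-\gamma)}{\beta-\hb}\,\cV .
\]
Next, let $X=\hb Iq-\cP$. Then $X(\tau)=\kappa\bar x-\cP>0$ and $X(T)=-\cP<0$. By \eqref{eq:state} and \eqref{eq:q},
\[
\dot X=\hb I\,\big(\cP-\cI+\beta upS+uX\big).
\]
Recall that $p\ge0$. If $\cP\ge\cI$, then $\dot X\ge\hb uIX$, so $X$ stays positive after $\tau$. This is impossible, and so $\cP<\cI$.
\end{proof}

\subsection{A bound for arbitrary cost weights}

When \eqref{eq:threshold} fails, we use \eqref{eq:slopes} to show that repeated campaigns deplete the susceptible class geometrically. The same inequalities show that they cannot continue once this class is too small.

\begin{prop}\label{prop:count}
Suppose that $\hb<\beta$ and that \eqref{eq:threshold} fails. Then $\Lambda=\beta^2/(\hb\gamma)>1$, and there are at most $5+6\Lambda\log(2\Lambda^3)$ delayed campaigns.
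\end{prop}

\begin{proof}
Failure of \eqref{eq:threshold} implies $\beta>\gamma$, so $\Lambda>1$. Suppose that there are at least $n\ge4$ delayed campaigns. Keep the notation of the preceding subsection, and fix $1\le k\le n-1$.

\emph{Step 1: a lower bound on $\alpha_b$.}
Put $B=\alpha/\rho=\kappa-A\sigma/\gamma$. By \eqref{eq:slopes}, $\alpha_b>\alpha_a>0$. By \eqref{eq:slopes} and \eqref{eq:Pbar}, $B_b(1-I_b)\le B_a(1-I_a)$. Therefore
\[
\frac A\gamma(\sigma_a-\sigma_b)=B_b-B_a\le B_b\,\frac{I_b-I_a}{1-I_a}=B_b(1-I_b)\big(z(I_b)-z(I_a)\big).
\]
Since $s$ is decreasing, Lemma~\ref{lem:sigma} also gives
\[
\sigma_a-\sigma_b\ge\gamma\delta s_b\int_{a_k}^{b_k}z(I)\,dt\ge\frac{\gamma\delta s_b}{\beta}\big(z(I_b)-z(I_a)\big).
\]
If $A>0$, these two estimates imply
\[
A\delta s_b/\beta\le B_b(1-I_b).
\]
If $A\le0$, the same inequality holds because $B_b>0$. Substitute $A=\rho_b(\kappa-B_b)$, and put $\varepsilon=\nu_b\delta s_b/\beta\in(0,1]$. The inequality becomes $\varepsilon(\kappa-B_b)\le B_b$, so $B_b\ge\kappa\varepsilon/2$. As $\kappa\delta/\beta=\hb\cV$, we obtain
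\begin{equation}\label{eq:alphalow}
\alpha_b\ge\frac{\hb\cV\rho_b^2S_b}{2(1-I_b)^2}.
\end{equation}

\emph{Step 2: lower bounds on $P_b$.}
We have $1-\bar x\ge1-I_b\ge\rho_b\ge\gamma/\beta$. Hence \eqref{eq:slopes} gives $P_b\ge\alpha_b(1-I_b)^2/(\beta\rho_b)$. Combining this with \eqref{eq:alphalow} in two ways, we find
\begin{align}
P_b&\ge\frac{\hb\cV\rho_bS_b}{2\beta}\ge\frac{\cV S_b}{2\Lambda},\label{eq:P1}\\
P_b&\ge\frac{\alpha_b\rho_b}{\beta}\ge\frac{\hb\gamma^3}{2\beta^4}\,\cV S_b\ge\frac{\cV S_b}{2\Lambda^3}.\label{eq:P2}
\end{align}

\emph{Step 3: counting.}
The function $pS=P+\cV S$ is nonincreasing by Lemma~\ref{lem:signs}. For $2\le k\le n-1$ we have $P(\theta_{k-1})\le0$ and $\theta_{k-1}<b_k<\theta_{k+1}$. So \eqref{eq:P1} gives
\begin{equation}\label{eq:drop}
\cV S(\theta_{k-1})\ge P(b_k)+\cV S(b_k)\ge\cV\Big(1+\frac1{2\Lambda}\Big)S(\theta_{k+1}).
\end{equation}
Let $\ell=\lfloor(n-4)/2\rfloor$. Iterating \eqref{eq:drop} yields
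\[
S(\theta_2)\ge\Big(1+\frac1{2\Lambda}\Big)^{\ell}S(\theta_{n-2}).
\]
In the other direction, $b_1<\theta_2\le\theta_{n-2}<b_{n-1}$, and $\alpha\rho$ is increasing on $[b_1,T]$. We use \eqref{eq:drop} with $k=n-1$, and then \eqref{eq:P2} with $k=n-1$ and with $k=1$, to get
\[
\cV S(\theta_{n-2})\ge P(b_{n-1})\ge\frac{(\alpha\rho)(b_{n-1})}{\beta}\ge\frac{(\alpha\rho)(b_1)}{\beta}\ge\frac{\cV S(\theta_2)}{2\Lambda^3}.
\]
Consequently $(1+1/(2\Lambda))^\ell\le2\Lambda^3$. Since $\log(1+1/(2\Lambda))\ge1/(2\Lambda+1)\ge1/(3\Lambda)$, we conclude that
\[
n\le5+2\ell\le5+6\Lambda\log(2\Lambda^3).\qedhere
\]
\end{proof}

\subsection{The main theorem and its practical implications}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $(\up^*,\uv^*)$ be any minimizer of \eqref{eq:cost}. The switching function of $\uv^*$ vanishes only on a set of measure zero, and $\uv^*$ is bang-bang with finitely many switches. More precisely:
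\begin{enumerate}[(i)]
\item If $\hb\ge\beta$, then $\uv^*=0$ almost everywhere.
\item If $\hb<\beta$ and \eqref{eq:threshold} holds, then there are times $0\le t_1\le t_2\le t_3<T$ such that, almost everywhere,
\[
\uv^*(t)=\begin{cases}u_{\mathtt{Vmax}},&t\in(0,t_1)\cup(t_2,t_3),\\ 0,&\text{otherwise.}\end{cases}
\]
In particular, $\uv^*$ has at most three switches.
\item If $\hb<\beta$ and \eqref{eq:threshold} fails, then $\uv^*$ has at most $11+12\Lambda\log(2\Lambda^3)$ switches, where $\Lambda=\beta^2/(\hb\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:zero} covers the case $\hb\ge\beta$. Let $\hb<\beta$. By Proposition~\ref{prop:null}, the zero set of $P$ is negligible. By \eqref{eq:rule}, up to a null set, $\uv^*$ is maximal on the campaigns and zero elsewhere. At most one campaign contains $0$, and all campaigns end before $T$. Under \eqref{eq:threshold}, Proposition~\ref{prop:two} allows at most one delayed campaign, which proves (ii). Otherwise Proposition~\ref{prop:count} bounds the number $n$ of delayed campaigns, and there are at most $2n+1$ switches. This proves (iii).
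\end{proof}

The hypotheses of \cite[Theorem 4.3]{MHGH} fall under case (i), where the vaccination input is now determined completely. In every case, the number of switches is bounded independently of the horizon, the initial state, the cost weights and the input limits. Within this model, a planner needs to decide only when vaccination is on, and in case (ii) this means choosing three times.

Condition \eqref{eq:threshold} holds whenever $\cP\ge\cI$ or $\beta\le\gamma$. With the other parameters fixed, it also holds if the vaccine is cheap enough or if reinfection is rare enough.

\begin{remark}
Only the necessary conditions of Section~\ref{sec:ocp} were used. The theorem therefore holds for every Pontryagin extremal of the problem.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Three switches can be necessary}

\begin{prop}\label{prop:sharp}
Let $\beta=2$, $\hb=\gamma=1$, $\cI=1$, $\cV=3$ and $u_{\mathtt{Pmin}}\in(0,1]$. There are an initial state and a horizon with the following property. For all sufficiently large $\cP$ and all sufficiently small $u_{\mathtt{Vmax}}>0$, condition \eqref{eq:threshold} holds and every optimal vaccination input has exactly three switches.
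\end{prop}

\begin{proof}
For $u\equiv1$ and $v\equiv0$, system \eqref{eq:state} has the solutions
\[
S=\xi^2,\qquad I=\xi(1-\xi),\qquad \dot\xi=-\xi^2(1-\xi).
\]
Let $\xi$ decrease from $\xi_0<1$ at time $0$ to $\xi_T>0$ at time $T$. These two numbers determine the initial state and the horizon.

Let $p^0,q^0$ solve \eqref{eq:p}--\eqref{eq:q} along this solution, with zero terminal values. The inputs are constant, so $\mathcal H$ is conserved, with value $\xi_T(1-\xi_T)$. Hence $I\dot q^0=I^2q^0-\xi_T(1-\xi_T)$ and $\frac{d}{dt}(p^0S)=-ISq^0$. With $\xi$ as the independent variable, these equations read
\[
\frac{d}{d\xi}(\xi q^0)=\frac{\xi_T(1-\xi_T)}{\xi^2(1-\xi)^2},\qquad
\frac{d}{d\xi}(\xi^2p^0)=\xi q^0 .
\]
Integrating twice gives
\[
p^0(\xi)=\frac{\xi_T(1-\xi_T)}{\xi^2}\int_{\xi_T}^{\xi}\frac{\xi-y}{y^2(1-y)^2}\,dy .
\]
For fixed $\xi\in(0,1)$, this tends to $1/\xi$ as $\xi_T\downarrow0$. We can thus fix $\xi_T<1/4$ such that $p^0(1/4)>3>p^0(1/2)$. For this $\xi_T$, monotone convergence shows that $p^0(\xi)\to\infty$ as $\xi\uparrow1$. Fix $\xi_0\in(1/2,1)$ such that $p^0(\xi_0)>3$. At the four successive times where $\xi=\xi_0,\frac12,\frac14,\xi_T$, the function $p^0-\cV$ has the signs $+,-,+,-$.

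Now take any optimal pair for this initial state and horizon, with $M\le1$. Since $I(0)\le1/4$ and $\dot I\le I(1-2I)$, we have $I\le1/2$. Consider the maximal interval ending at $T$ on which $\phi<0$. There $u=1$, so \eqref{eq:p} and \eqref{eq:q} do not involve $\cP$. By Gr\"onwall's inequality, $\phi\le C-\cP/2$ on this interval, where $C>0$ depends only on $T$. If $\cP\ge2C+2$, then $\phi\le-1$ on the interval, and by continuity the interval is all of $[0,T]$. So $u\equiv1$. Also $\cP\ge\cI$, so \eqref{eq:threshold} holds.

With $u\equiv1$ and $0\le v\le M$, Gr\"onwall's inequality shows that $S,I,p,q$ differ from their uncontrolled counterparts by $O(M)$, uniformly in $t$ and $v$. For small $M$, the function $P=(p-\cV)S$ therefore has the signs $+,-,+,-$ at the four times above. By \eqref{eq:rule} there are at least three switches, and by Theorem~\ref{thm:main}(ii) there are no more.
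\end{proof}

With $\xi_0=1/2$ instead, the same argument gives optimal inputs that wait, vaccinate at the maximal rate, and then stop.

\begin{remark}
Delayed campaigns are caused by reinfection. Indeed, suppose that $\hb=0$. Equations \eqref{eq:H}, \eqref{eq:P} and \eqref{eq:Iq} remain valid. At a maximum of $P$ inside a delayed campaign we would have $q=\cV$ and $\phi=-\cP(1-I)-\beta IP<0$. Then $u=1$ and $\dot q<0$ nearby, by \eqref{eq:Iq}. By \eqref{eq:P}, the point would be a strict local minimum of $P$, which is a contradiction.
\end{remark}

\subsection{The numerical cases of Maitra et al.}

Cases 1 and 2 of \cite[Section 5]{MHGH} have $\hb>\beta$. The zero vaccination input computed there is exactly optimal, by Theorem~\ref{thm:main}(i). Case 3 has
\[
(\cP,\cV,\cI,\beta,\hb,\gamma)=(0.3,\,3,\,5,\,3,\,2,\,0.1),
\]
and its computed vaccination input was interpreted as singular. By Theorem~\ref{thm:main}, no exact optimal input for these data has a singular arc. We have not repeated that computation. One possible explanation is that vaccination enters both the dynamics and the cost through the product $\xs\uv$. Once $\xs$ is very small, a numerical solver can hardly distinguish different values of $\uv$.

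\section{Conclusions and future work}\label{sec:conclusion}

Under Assumption~\ref{ass}, optimal vaccination in the SIRI problem \eqref{eq:cost} is bang-bang, and the three epidemiological rates bound its number of switches. Nobody is vaccinated when $\hb\ge\beta$. When $\hb<\beta$ and \eqref{eq:threshold} holds, there are at most an initial campaign and one delayed campaign, and both can be needed.

Two questions remain open. The first is whether three switches also suffice when \eqref{eq:threshold} fails. We know of no example with more, and the bound in Theorem~\ref{thm:main}(iii) is probably far from sharp. The second concerns the protection input, for which we have neither excluded singular arcs nor bounded the number of switches.

\end{document}
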